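\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sech}{sech}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hinge-Loss Training of Deep Classifiers with Tanh Output\\ Stops at a Cube-Root Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Late-stage theories of deep learning (DL) classifiers usually concern weights that grow without bound. In particular, Getu, Kaddoum, and Bennis study biasless ReLU networks with a Tanh output, trained with hinge loss on a noisy scalar signal, as the norm of the penultimate layer tends to infinity. We ask whether training reaches that limit. We prove that it usually does not, although the testing loss would keep decreasing if it did. For every depth $K$ and every width, gradient flow on $N$ samples, started from a network that beats all constant-sign classifiers in hinge risk, converges with probability tending to one. The limiting function does not depend on the depth, the width, or the starting point. Its two slopes are of order $N^{1/3}$, and their rescaled limits are independent copies of the first zero of an explicit Gaussian process. The penultimate norm is of order $N^{(K-1)/(3K)}$. The limit law has a power tail whose index $\lambda$ is the persistence exponent of a stationary process with spectral density an elementary multiple of $|\zeta(1/2+i\omega)|^2$. With one hidden layer, the infinite-norm limit is reached with probability $N^{-4\lambda/3+o(1)}$.
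\end{abstract}
\begin{IEEEkeywords}
Theory of DL, hinge loss, implicit bias, cube-root asymptotics, persistence exponents, fundamental limits.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\subsection{Related Works}
A central task in the theory of deep learning (DL) is to identify the classifier that training produces. For linear classifiers on separable data, gradient descent diverges in the maximum-margin direction \cite{Soudry}, and the logistic loss is also understood on nonseparable data \cite{JT19}. For deep homogeneous networks that have fitted all training labels, the weights diverge and their direction converges to a stationary point of the margin problem \cite{LyuLi,JT20}. A recent analysis of complete trajectories on scalar inputs likewise concerns labels that the network can fit \cite{Nguyen}. Stationary points of the margin problem need not be optimal \cite{Vardi}, although they are for two-layer networks on orthogonally separable data \cite{Phuong}, \cite[Theorem H.2]{LLWA}.

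Applying the hinge loss to a Tanh output gives the bounded, nonconvex loss $1-\tanh(\cdot)$, which is also used in boosting \cite{Mason}. Losses with a saturating nonlinearity can have many local minima on specially constructed data \cite{Auer}. On random data, the empirical landscape follows the population landscape on a fixed ball \cite{Mei}, and local minima have been counted when the dimension grows with the sample size \cite{MS}. These results do not describe a trajectory that leaves every fixed ball as the sample grows.

Two lines of work outside DL are relevant. The exponent $1/3$ is familiar from estimators that minimize a discontinuous criterion \cite{KimPollard}. In addition, Dembo, Poonen, Shao, and Zeitouni \cite{DPSZ} expressed the probability that a random polynomial has no real zero through the persistence exponent of a stationary Gaussian process (see also \cite{DM}).

\subsection{Motivation and Context}
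Getu, Kaddoum, and Bennis \cite{GKB} consider biasless feedforward neural networks (FNNs) with rectified linear unit (ReLU) hidden layers and a Tanh output. They train them with hinge loss to detect a binary phase shift keying (BPSK) signal in Gaussian noise. Their Problem~3 and Theorem~2 concern the testing error as the norm of the penultimate layer tends to infinity. In their experiments this norm appears to be huge in some runs and not in others. What determines it is left open.

The infinite-norm limit looks natural, because the population loss strictly decreases when a correct detector is scaled up. A training set, however, is finite and contains labels that no such network can fit. As the output saturates, the gradient comes from fewer and fewer samples near the decision boundary, and their labels are nearly fair coin tosses. We determine where this noise stops the training and how often it fails to do so.

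\subsection{Contributions}
\begin{enumerate}
\item For every depth and width, we identify the function to which gradient flow converges. We derive its limit law, the norms of all hidden layers, and the limit law of the testing hinge loss. In contrast to \cite{LyuLi,JT20}, the labels are not fitted and the loss is not convex.
\item We prove a sharp inequality between the two slopes of the network and its weight norm, and show that every stationary direction attains it. For scalar inputs, this extends the optimality result of \cite{Phuong,LLWA} from two layers to any depth.
\item We express the tail of the limit law through a persistence exponent. For one hidden layer, the same exponent gives the probability of the regime studied in \cite{GKB}.
\end{enumerate}

Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:problems} poses the problems. Section~\ref{sec:results} states the results, and Section~\ref{sec:conc} concludes. The main proofs are in the appendices.

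\textit{Notation}: $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\hat u=u/\|u\|$, and $\rho(x)=\max(x,0)$ acts entrywise. A dot denotes a time derivative. Positive constants $c,C$ may change from line to line and never depend on $N$. We write $x\asymp y$ for $cy\le x\le Cy$, and $\Rightarrow$ for convergence in law.

\section{Prelude and System Setup}\label{sec:setup}

\subsection{Prelude}
\begin{definition}[\textbf{FNN with ReLU and Tanh activation \cite{GKB}}]
Let $K\ge2$, $H\ge1$, and $\theta=(W_1,\dots,W_K)$, where $W_1\in\mathbb R^{2H\times1}$, $W_K\in\mathbb R^{1\times2H}$, and the other matrices are $2H\times2H$. The network outputs $\tanh f_\theta(x)$, where
\[
f_\theta(x)=W_K\rho(W_{K-1}\cdots\rho(W_1x)),\qquad x\in\mathbb R .
\]
For $k<K$, let $u_k$ and $v_k$ be the outputs of layer $k$ on the inputs $u_0=1$ and $v_0=-1$. Put $u_K=f_\theta(1)$ and $v_K=f_\theta(-1)$. The \emph{gains} are $a=u_K$ and $b=-v_K$.
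\end{definition}
Thus $f_\theta(x)$ equals $ax$ for $x>0$ and $bx$ for $x<0$. The penultimate norm of \cite{GKB} is $|x|\|u_{K-1}\|$ or $|x|\|v_{K-1}\|$, respectively.

\subsection{System Setup}
The training samples $(x_n,y_n)$, $n\le N$, are independent and identically distributed.
\begin{assumption}\label{as:data}
The label $y_n$ is uniform on $\{-1,1\}$ and independent of $m_n=y_nx_n$. The variable $m_n$ has a finite mean and a $C^2$ density $\psi$ with $\psi,\psi',\psi''$ bounded. Moreover, $\psi'(0)>0$, and $\psi(x)>\psi(-x)$ for $x>0$.
\end{assumption}
This covers BPSK in Gaussian noise at any signal-to-noise ratio (SNR), or at an SNR drawn from a finite list. Let $\psi_e$ and $\psi_o$ be the even and odd parts of $\psi$. The optimum detector is $\mathrm{sgn}(x)$, with error probability $P_*=\int_{-\infty}^0\psi$. The training loss and the testing loss are
\[
L(\theta)=\frac1N\sum_{n}\max\big(0,1-y_n\tanh f_\theta(x_n)\big),\qquad R(\theta)=\EE L(\theta).
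\]
Since $|\tanh|<1$, we have $L=1-F_+(a)-F_-(b)$ and $R=1-F(a)-F(b)$, where
\[
F_\pm(r)=\frac1N\sum_{n:\,\pm x_n>0}\tanh(rm_n),\qquad F(r)=\int_0^\infty\tanh(rx)\psi_o(x)\,dx .
\]
The function $F$ is odd and increases strictly to $1/2-P_*$. Hence $\inf R=2P_*$, and this value is approached only as $a,b\to\infty$.

\begin{definition}[\textbf{Gradient flow}]
A \emph{run} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, with $\dot\theta\in F_+'(a)\,\partial a+F_-'(b)\,\partial b$ for almost every $t$. Here $\partial$ is the Clarke subdifferential in $\theta$.
\end{definition}
Every solution of $\dot\theta\in-\partial L$ is a run. Runs need not be unique, and our results cover all of them. We use the chain rule of \cite[Theorem 5.8]{Davis}: if $G$ is locally Lipschitz and semialgebraic and $\theta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}G(\theta)=\ip{g}{\dot\theta}$ for all $g\in\partial G(\theta)$. Applied to $a$ and $b$, it gives $\dot L=-\|\dot\theta\|^2$.

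\begin{assumption}\label{as:start}
Runs start in a fixed compact set $\Theta\subset\{\theta:R(\theta)<1/2+P_*\}$.
\end{assumption}
The level $1/2+P_*$ is the infimum of $R$ over networks whose output never changes sign. Assumption~\ref{as:start} replaces the perfect-fit hypothesis of \cite{LyuLi,JT20}. Every nondegenerate Gaussian initializer gives $\{R<1/2+P_*\}$ positive probability. The starting point may also depend on the data, so it can be the result of an earlier phase of training.

\section{Problem Formulation}\label{sec:problems}
Both assumptions are in force from now on. They already determine the misclassification probability $P_e=\PP(yf_\theta(x)\le0)$ on a fresh sample.
\begin{lemma}\label{lem:floor}
There is $r_0>0$ such that, outside an event of probability $Ce^{-cN}$, every run satisfies $a,b\ge r_0$ at all times. In particular, $P_e=P_*$.
\end{lemma}
\begin{proof}
Write $\max_\Theta R=1/2+P_*-8\eta$. The functions $\tanh(r\,\cdot)$ have uniformly bounded variation. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, $\sup|F_\pm-F|\le\eta$ outside an event of the stated probability. Since $L$ does not increase, $R\le1/2+P_*-4\eta$ along every run. As $F\le1/2-P_*$, this forces $F(a),F(b)\ge4\eta$.
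\end{proof}
The size of the trained network, and with it the testing loss, remains to be found.
\begin{problem}\label{p1}
Do the runs converge? If so, find the limiting gains, layer norms, and testing loss.
\end{problem}
\begin{problem}\label{p2}
Find the probability that the penultimate norm becomes unusually large, or tends to infinity.
\end{problem}
The loss is a sum of a function of $a$ and a function of $b$, but for $K\ge3$ the two gains share weights. One gain could therefore be carried over a barrier by the descent of the other. Excluding this is the main difficulty in Problem~\ref{p1}.

\section{Asymptotic Limits of Training}\label{sec:results}

\subsection{Where Training Stops}
Put $h(x)=x\sech^2x$ and
\[
p_\pm(r)=rF_\pm'(r)=\frac1N\sum_{n:\,\pm x_n>0}h(rm_n),\qquad A_N=\Big(\frac{N\psi'(0)^2}{\psi(0)}\Big)^{1/3}.
\]
Let $r_N^\pm$ be the smallest positive zero of $p_\pm$, or $\infty$ if there is none. For a standard Brownian motion $B$, define
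\[
Z(r)=\frac{\pi^2}{12r^2}+\int_0^\infty h(rx)\,dB(x),\qquad \tau=\inf\{r>0:Z(r)=0\}.
\]

\begin{theorem}\label{thm:stop}
Fix $K\ge2$ and $H\ge1$. Almost surely $0<\tau<\infty$. Let $\tau_+,\tau_-$ be independent copies of $\tau$. As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] With probability tending to one, every run converges to a finite point $\theta_\infty$, and its gains are exactly $a=r_N^+$ and $b=r_N^-$.
\item[(ii)] $(r_N^+,r_N^-)/A_N\Rightarrow(\tau_+,\tau_-)$, and
\[
A_N^2\big(R(\theta_\infty)-2P_*\big)\Rightarrow\frac{\pi^2\psi'(0)}{24}\big(\tau_+^{-2}+\tau_-^{-2}\big).
\]
\item[(iii)] At $\theta_\infty$, for $1\le k<K$, in probability and uniformly over runs,
\[
\frac{\|u_k\|}{(r_N^+)^{k/K}}\to1,\qquad \frac{\|v_k\|}{(r_N^-)^{k/K}}\to1,\qquad \ip{\hat u_k}{\hat v_k}\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stop}, which uses Appendices~\ref{app:geom} and~\ref{app:force}.
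\end{proof}

\begin{remark}
With probability tending to one, any two fixed architectures learn exactly the same function. The depth decides how the gain is divided among the layers. The penultimate norm is of order $N^{(K-1)/(3K)}$, and the excess testing loss is of order $N^{-2/3}$.
\end{remark}
\begin{remark}
The law of $\tau$ does not depend on $\psi$. For BPSK at SNR $\gamma_b$ with noise variance $1/2$, as in \cite{GKB}, we have $A_N=(4N\gamma_be^{-\gamma_b}/\sqrt\pi)^{1/3}$. At $0$ dB and $N=2\times10^5$, this is about $55$. The theorem is informative only when $A_N$ is large, which excludes practical sample sizes if all training SNRs are high.
\end{remark}

\subsection{How Often Training Does Not Stop}
The process $X(s)=e^{s/2}\int_0^\infty h(e^sx)\,dB(x)$ is stationary. We show in Appendix~\ref{app:pers} that its spectral density is
\begin{equation}\label{eq:spec}
\frac{(\omega^2+\frac14)\big(3-2\sqrt2\cos(\omega\ln2)\big)}{\cosh(\pi\omega)}\,\big|\zeta(\tfrac12+i\omega)\big|^2,
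\end{equation}
where $\zeta$ is the Riemann zeta function. Its persistence exponent is
\[
\lambda=-\lim_{T\to\infty}T^{-1}\ln\PP\big(X>0\text{ on }[0,T]\big).
\]
Let $\mathcal E_\pm$ be the event that $p_\pm>0$ on $[r_0,\infty)$.

\begin{theorem}\label{thm:pers}
The limit $\lambda$ exists and lies in $(0,3/2]$. Moreover:
\begin{enumerate}
\item[(i)] $\PP(\tau>r)=r^{-\lambda+o(1)}$ as $r\to\infty$.
\item[(ii)] $\PP(\mathcal E_\pm)=N^{-2\lambda/3+o(1)}$ and $\PP(\mathcal E_+\cap\mathcal E_-)=N^{-4\lambda/3+o(1)}$.
\item[(iii)] Outside an event of probability $Ce^{-cN}$, every run has the following properties. For any $K$, it is unbounded on $\mathcal E_+\cup\mathcal E_-$. For $K=2$, the norm $\|u_1\|$ tends to infinity on $\mathcal E_+$ and is bounded otherwise, and the same holds for $\|v_1\|$ and $\mathcal E_-$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pers}.
\end{proof}

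\begin{remark}
For $K=2$, the regime of \cite[Problem 3]{GKB}, in which the penultimate norm diverges on every nonzero input, has probability $N^{-4\lambda/3+o(1)}$. For $K\ge3$, the probability of an unbounded run tends to zero and is at least $N^{-2\lambda/3+o(1)}$. We do not prove a matching upper bound at these depths.
\end{remark}
\begin{remark}
The zeta function enters through the Mellin transform of the logistic function, as it does in Salem's criterion for the Riemann hypothesis \cite{Salem}. No information about its zeros is used here.
\end{remark}

\section{Conclusions and Research Outlook}\label{sec:conc}
On a noisy scalar signal, sampling noise near the decision boundary stops the hinge-loss training of FNNs with ReLU and Tanh activation. The final gains are of order $N^{1/3}$ and follow one heavy-tailed law at every depth and width. An infinite penultimate norm is a rare event.

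Our results concern gradient flow under Assumption~\ref{as:start}. They do not cover Adam, or runs in which one half-line is mapped to zero, and they do not explain the error rates near $1/2$ tabulated in \cite{GKB}. Natural next questions are the value of $\lambda$, the exact divergence exponent for $K\ge3$, and the case of vector inputs, where the decision boundary also moves.

\appendices

\section{The Geometry of the Two Gains}\label{app:geom}
Throughout this appendix $a,b>0$. Put
\[
\alpha=a^{2/K},\qquad\beta=b^{2/K},\qquad D=1-K(\alpha+\beta)/\|\theta\|^2 .
\]
The \emph{deficit} $D$ depends only on $\hat\theta$. The two outputs have opposite signs. Hence, in every layer, before and after the ReLU, the two signals are nonzero and are not positive multiples of each other.

\subsection{Subgradients}
Call $g_a=(\delta_k^+u_{k-1}^\top/a)_{k\le K}$ \emph{admissible} if $\delta_K^+=1$ and, for $k<K$, we have $\|\delta_k^+\|\le\prod_{j>k}\|W_j\|$ and
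\[
(\delta_k^+)_i=\begin{cases}(W_{k+1}^\top\delta_{k+1}^+)_i&\text{if }(W_ku_{k-1})_i>0,\\ 0&\text{if }(W_ku_{k-1})_i<0.\end{cases}
\]
Define admissible $g_b=(\delta_k^-v_{k-1}^\top/b)_{k\le K}$ in the same way, with $v$ in place of $u$ and $\delta_K^-=-1$. Admissibility passes to limits, and $\|\theta\|g_a$ is admissible at $\hat\theta$. Downward induction gives
\begin{equation}\label{eq:euler}
\ip{\delta_k^+}{u_k}=a,\qquad\ip{\delta_k^-}{v_k}=b,\qquad\ip{g_a}{\theta}=\ip{g_b}{\theta}=K .
\end{equation}
Also $\ip{\delta_1^-}{u_1}=\ip{\delta_1^+}{v_1}=0$.

Near $\theta$, the function $a$ is a continuous selection of the polynomials given by the activation patterns compatible with $\theta$. So $\partial a$ lies in the convex hull of their gradients, and all elements of $\partial a/a$ are admissible. The same holds for $b$. Along a run, for almost every $t$, each vanishing entry of $W_1$ has zero derivative. We may therefore set those entries of $\delta_1^\pm$ to zero. With $p=p_+(a)$ and $q=p_-(b)$, we obtain admissible $g_a,g_b$ such that
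\begin{equation}\label{eq:flow}
\dot\theta=pg_a+qg_b,\qquad \dot a/a=\ip{g_a}{\dot\theta},\qquad \dot b/b=\ip{g_b}{\dot\theta},\qquad\ip{\delta_1^+}{\delta_1^-}=0 .
\end{equation}
It follows that
\begin{equation}\label{eq:norms}
\tfrac{d}{dt}\|\theta\|^2=2K(p+q),\qquad \tfrac{d}{dt}\|u_1\|^2=2p,\qquad\tfrac{d}{dt}\|v_1\|^2=2q,\qquad\|\dot\theta\|\ge\frac{\max(|p|,|q|)}{\|\theta\|}.
\end{equation}

\subsection{A Sharp Inequality}
\begin{lemma}\label{lem:ineq}
Always $D\ge0$. Suppose that $\|\theta\|=1$ and $a,b\ge c$. Then, for $1\le k<K$,
\[
\ip{\hat u_k}{\hat v_k}\le C\sqrt D,\qquad\ip{\hat u_{K-1}}{\hat v_{K-1}}\le CD,
\]
and $\|u_k\|^2/\alpha^k$ and $\|v_k\|^2/\beta^k$ tend to $1$ uniformly as $D\to0$.
\end{lemma}
\begin{proof}
Normalize $\|\theta\|=1$. Let $u_k'=W_ku_{k-1}$ and $v_k'=W_kv_{k-1}$. Let $\phi_k$ and $\phi_k'$ be the angles of the pairs $(u_k,v_k)$ and $(u_k',v_k')$, truncated at $\pi/2$. Define
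\[
\chi_k^+=\frac{\|u_k\|^2\sin\phi_k}{\|u_{k-1}\|^2\sin\phi_{k-1}},\qquad \bar\chi_k^+=\frac{\|u_k'\|^2\sin\phi_k'}{\|u_{k-1}\|^2\sin\phi_{k-1}},
\]
and define $\chi_k^-,\bar\chi_k^-$ with $v$ in place of $u$. Since $\phi_0=\phi_1=\phi_K=\pi/2$, we have $\prod_k\chi_k^+=a^2$, $\prod_k\chi_k^-=b^2$, and $\chi_1^++\chi_1^-=\|W_1\|^2$.

Let $k\ge2$, and write $\phi=\phi_{k-1}$, $\phi'=\phi_k'$, $\tilde u=W_k\hat u_{k-1}$, $\tilde v=W_k\hat v_{k-1}$. The vectors $u_{k-1},v_{k-1}$ are nonnegative, so $\phi$ is their true angle. Restricting $W_k$ to their span gives
\begin{equation}\label{eq:restrict}
\|W_k\|^2\ge\frac{\|\tilde u\|^2+\|\tilde v\|^2-2\cos\phi\,\ip{\tilde u}{\tilde v}}{\sin^2\phi}.
\end{equation}
Since $2\ip{\tilde u}{\tilde v}\le(\|\tilde u\|^2+\|\tilde v\|^2)\cos\phi'$, we get
\[
\|W_k\|^2\ge(\bar\chi_k^++\bar\chi_k^-)\frac{1-\cos\phi\cos\phi'}{\sin\phi\sin\phi'}\ge(\bar\chi_k^++\bar\chi_k^-)\big(2-\cos(\phi-\phi')\big).
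\]
Next, $\|u_k\|\sin\phi_k$ is the distance from $u_k$ to the ray through $v_k$. It is at most $\|u_k'\|\sin\phi_k'$, because $\rho$ is $1$-Lipschitz and positively homogeneous. Also $\|u_k\|/\|u_k'\|=\cos\angle(u_k,u_k')$. Hence
\[
\chi_k^+\le\bar\chi_k^+\cos\angle(u_k,u_k'),\qquad\chi_k^-\le\bar\chi_k^-\cos\angle(v_k,v_k').
\]
So every slack $\|W_k\|^2-\chi_k^+-\chi_k^-$ is nonnegative. By the inequality of arithmetic and geometric means (AM--GM), $\sum_k(\chi_k^++\chi_k^-)\ge K(\alpha+\beta)=1-D$. Therefore $D\ge0$, and every slack is at most $D$.

Now let $a,b\ge c$. All $\chi_k^\pm$ are at most $1$, so all are at least $c^2$. The bound on the slacks shows that $|\phi_{k-1}-\phi_k'|$, $\angle(u_k,u_k')$, and $\angle(v_k,v_k')$ are $O(\sqrt D)$. Starting from $\phi_1=\pi/2$, we obtain $\cos\phi_k=O(\sqrt D)$. For $k=K$ we have $\tilde u\tilde v\le-ab$, so \eqref{eq:restrict} shows that the slack is at least $2ab\cos\phi_{K-1}$. Finally, $\sum_k\chi_k^+\le K\alpha+D$ and $\prod_k\chi_k^+=\alpha^K$ force $\chi_k^+/\alpha\to1$ as $D\to0$. The same holds for $\chi_k^-/\beta$. This gives the norms.
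\end{proof}

\subsection{Stationary Directions}
\begin{lemma}\label{lem:kkt}
If $\theta=\mu g_a+\nu g_b$ with $\mu,\nu>0$ and $g_a,g_b$ admissible, then $\mu=\alpha$, $\nu=\beta$, and $D=0$.
\end{lemma}
\begin{proof}
Form the two-column matrices $V_k=[u_k\ \ v_k]$ and $Y_k=[\mu\delta_k^+/a\ \ \nu\delta_k^-/b]$. Put $U_k=V_k^\top V_k$ and $T_k=V_k^\top Y_k$. The hypothesis says that $W_k=Y_kV_{k-1}^\top$. For $1\le k<K$, the matrix $U_k$ is invertible and has nonnegative entries. By \eqref{eq:euler}, $T_k$ has diagonal $(\mu,\nu)$.

We first show that no preactivation in a layer $2\le k<K$ is negative. A row of $W_kV_{k-1}$ has the form $(z,z')=(y,y')U_{k-1}$, where $(y,y')$ is the corresponding row of $Y_k$. If $z'<0$, then $y'=0$ by admissibility. Then $y<0$, so $z<0$, so $y=0$, a contradiction. The case $z<0$ is symmetric. Consequently,
\[
V_k=W_kV_{k-1}=Y_kU_{k-1},\qquad U_k=T_kU_{k-1}\qquad(2\le k\le K).
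\]

Suppose that $\ip{u_k}{v_k}>0$ for some $2\le k<K$. The symmetric matrix $M=Y_{k+1}^\top Y_{k+1}-U_{k-1}^{-1}$ satisfies $V_kM=W_{k+1}^\top Y_{k+1}-Y_k$. By admissibility, $V_kM$ vanishes in each position where $V_k$ is nonzero. Some row $w$ of $V_k$ has two positive entries, so $wM=0$. Some row $w'$ is linearly independent of $w$, and $w'Mw'^\top=0$. Thus $M=0$, and
\[
T_{k+1}=V_k^\top W_{k+1}^\top Y_{k+1}=T_k .
\]
Take the first such $k$. Since $U_1$ is diagonal, so is $U_{k-1}$, and all entries of $T_k=U_kU_{k-1}^{-1}$ are positive. Then $T_{k+1}$ and $U_{k+1}=T_{k+1}U_k$ have positive entries as well. By induction, so does $T_K$. But $T_K$ has the entry $-a\nu/b$, a contradiction.

Hence $U_1,\dots,U_{K-1}$ are diagonal, and $\|u_k\|^2=\mu\|u_{k-1}\|^2$ for $2\le k\le K$. Also $\|u_1\|^2=\ip{W_1}{u_1}=\mu$. So $a^2=\mu^K$, and likewise $b^2=\nu^K$. Finally, $\|\theta\|^2=K(\mu+\nu)$ by \eqref{eq:euler}.
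\end{proof}

\subsection{Growth of the Deficit}
\begin{lemma}\label{lem:growth}
Let $s=\ln\|\theta\|$ along a run. At almost every time at which $a,b\ge c\|\theta\|^K$, $p,q>0$, and $c\le p/q\le1/c$, we have
\[
\dot D\le C\iota D\dot s,\qquad\text{where}\quad\iota=\frac{|p/\alpha-q/\beta|}{p/\alpha+q/\beta},
\]
and also $\dot\alpha\ge2p-Cq\sqrt D$ and $\dot\beta\ge2q-Cp\sqrt D$.
\end{lemma}
\begin{proof}
Put $e_a=\alpha\|g_a\|^2-K$ and $e_b=\beta\|g_b\|^2-K$. Both are $O(1)$. By AM--GM and \eqref{eq:euler},
\[
1+\frac{e_a}K\ge\prod_{k=1}^{K-1}\Big(\frac{\|\delta_k^+\|\|u_k\|}{a}\Big)^{2/K}=\prod_{k=1}^{K-1}\big(\cos\angle(\delta_k^+,u_k)\big)^{-2/K}.
\]
So $e_a\ge0$ and $\angle(\delta_k^+,u_k)\le C\sqrt{e_a}$. The same holds for $b$. By \eqref{eq:flow},
\[
ab\ip{g_a}{g_b}=\sum_{k=2}^K\ip{\delta_k^+}{\delta_k^-}\ip{u_{k-1}}{v_{k-1}}.
\]
Normalize $\|\theta\|=1$ for the moment and apply Lemma~\ref{lem:ineq}. The term $k=K$ is $O(D)$. In every other term, the first factor is $O(\sqrt D+\sqrt{e_a}+\sqrt{e_b})$ and the second is $O(\sqrt D)$. In scale-invariant form,
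\begin{equation}\label{eq:cross}
\|\theta\|^2|\ip{g_a}{g_b}|\le C\big(D+\sqrt{De_a}+\sqrt{De_b}\big).
\end{equation}
Since $K\dot\alpha/2=p(K+e_a)+q\alpha\ip{g_a}{g_b}$, the bound on $\dot\alpha$ follows. The bound on $\dot\beta$ is symmetric.

Let $\xi=\alpha g_a+\beta g_b$. Its component orthogonal to $\theta$ is $\xi^\perp=\xi-(1-D)\theta$, and differentiation gives $\dot D=-2\ip{\xi^\perp}{\dot\theta}/\|\theta\|^2$. We have $\ip{\xi^\perp}{g_a}\ge e_a-\beta|\ip{g_a}{g_b}|$, and symmetrically for $g_b$. For comparable $p_1,q_1\ge0$, \eqref{eq:cross} and Young's inequality therefore give
\[
\ip{\xi^\perp}{p_1g_a+q_1g_b}\ge-C(p_1+q_1)D .
\]
Put $d=|p/\alpha-q/\beta|$ and $c_0=\max\{0,\min(p/\alpha,q/\beta)-d\}$. Then $\dot\theta=c_0\xi+p_1g_a+q_1g_b$, where $p_1=p-c_0\alpha$ and $q_1=q-c_0\beta$. These two numbers are comparable, and $p_1+q_1\le2(\alpha+\beta)d\le C\iota(p+q)$. Since $\ip{\xi^\perp}{\xi}\ge0$ and $\dot s=K(p+q)/\|\theta\|^2$, the bound on $\dot D$ follows.
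\end{proof}

\section{The Derivative of the Training Loss}\label{app:force}
Put $\kappa=\pi^2\psi'(0)/12$ and $Z_N^\pm(r)=A_N^2\,p_\pm(A_Nr)/\psi'(0)$. Since $\int_0^\infty xh(x)\,dx=\pi^2/12$,
\begin{equation}\label{eq:mean}
0<\EE p_\pm(r)=\int_0^\infty h(rx)\psi_o(x)\,dx=\kappa r^{-2}+O(r^{-3}).
\end{equation}

\begin{lemma}\label{lem:clt}
\begin{enumerate}
\item[(i)] The variables $M_N=\max_\pm\sup_{r_0\le r\le A_N}rA_N|p_\pm(r)-\EE p_\pm(r)|$ are tight. With probability tending to one, $p_\pm>0$ on $(0,r_0]$.
\item[(ii)] $(Z_N^+,Z_N^-)$ converges in law in $C^1_{\rm loc}(0,\infty)^2$ to two independent copies $(Z^+,Z^-)$ of $Z$.
\item[(iii)] Almost surely, $Z>0$ near $0$ and all zeros of $Z$ are simple.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $h_j=(x\frac d{dx})^jh$ satisfy $|h_j(x)|\le C_je^{-|x|}$. Thus $(r\frac d{dr})^jp_\pm(r)$ has variance $O(1/(Nr))$ for $j\le2$. Sobolev's inequality in the variable $\ln r$ gives
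\[
\EE\sup_{[r,2r]}|p_\pm-\EE p_\pm|^2\le\frac C{Nr}.
\]
The supremum of $|p_\pm-\EE p_\pm|$ on $[r,2r]$ therefore exceeds $M/(2rA_N)$ with probability at most $Cr/(M^2A_N)$. Summing over dyadic $r\le A_N$ proves tightness. On $[0,r_0]$, the uniform law of large numbers gives $F_\pm'\to F'>0$. This proves (i).

The mean of $Z_N^\pm(r)$ tends to $\pi^2/(12r^2)$. By the choice of $A_N$, the covariance at $r,r'$ tends to $\int_0^\infty h(rx)h(r'x)\,dx$. Each sample contributes to only one of $Z_N^+$ and $Z_N^-$, so the cross-covariances are $O(1/N)$. The summands are $O(1/A_N)$, and Lindeberg's theorem gives the finite-dimensional limits. The processes and their first two derivatives have locally bounded second moments, uniformly in $N$. This gives tightness in $C^1_{\rm loc}$ and proves (ii).

The dyadic argument also gives $\sup_{r\le1}r|Z(r)-\EE Z(r)|<\infty$, so $Z>0$ near $0$. By Bulinskaya's lemma \cite{AW}, a $C^1$ process with locally bounded one-point densities almost surely has no double zero.
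\end{proof}

\section{Proof of Theorem \ref{thm:stop}}\label{app:stop}
Lemma~\ref{lem:clt} gives $\tau>0$. Theorem~\ref{thm:pers}(i), whose proof does not use this appendix, gives $\tau<\infty$.

The set of runs is determined by $(Z_N^+,Z_N^-)$. By Skorokhod's representation theorem, applied along subsequences, it suffices to consider a deterministic sequence with the following properties:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:floor} holds, $M_N$ is bounded, and $p_\pm>0$ on $(0,r_0]$;
\item $Z_N^\pm\to Z^\pm$ in $C^1_{\rm loc}$, where $Z^\pm$ is positive up to a simple zero $\tau_\pm\in(0,\infty)$.
\end{itemize}
Constants may now depend on this sequence. By \eqref{eq:mean}, for a sufficiently small fixed $\varepsilon<\min(1,\tau_+,\tau_-)$,
\begin{equation}\label{eq:power}
p_\pm(r)\asymp r^{-2},\qquad p_\pm(r)=\kappa r^{-2}\big(1+O(1/r+r/A_N)\big)\qquad(r_0\le r\le\varepsilon A_N).
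\end{equation}
Hence $r_N^\pm/A_N\to\tau_\pm$. By \eqref{eq:mean}, $F(\infty)-F(r)\sim\kappa/(2r^2)$, so (ii) will follow from (i).

Choose an arbitrary run for each $N$. It is enough to prove (i) and (iii) along a further subsequence of any subsequence. Let $t_N$ be the first time at which $\max(a,b)=\varepsilon A_N$.

\emph{Step 1: The gains grow together.} We adapt the smoothed-margin computation of Lyu and Li \cite{LyuLi}. For $t\le t_N$, put
\[
\Phi_\pm(r)=\int_r^{\varepsilon A_N}p_\pm(x)\frac{dx}x+\frac{\kappa}{2\varepsilon^2A_N^2},\qquad J=\Phi_+(a)+\Phi_-(b),\qquad z=J^{-1/2}.
\]
Then $\dot J=-\|\dot\theta\|^2$, so $z$ increases. By \eqref{eq:power}, $z\asymp\min(a,b)$. Moreover, the three quantities $2J$, $p+q$, and $\kappa(a^{-2}+b^{-2})$ are comparable, and their ratios are $1+O(1/z+z/A_N)$.

By \eqref{eq:norms}, $s=\ln\|\theta\|$ increases strictly, and $\|\dot\theta\|^2=K(p+q)(1+\|d\hat\theta/ds\|^2)\dot s$. Hence
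\[
K\big(1+\|d\hat\theta/ds\|^2\big)\,ds=\frac{2J}{p+q}\,d\ln z .
\]
Integrating between times $t'<t''\le t_N$ gives
\begin{equation}\label{eq:margin}
\big[\ln z-Ks\big]_{t'}^{t''}=K\int_{s(t')}^{s(t'')}\|d\hat\theta/ds\|^2ds+O\Big(\frac1{z(t')}+\frac{z(t'')}{A_N}\Big).
\end{equation}
The quantity $\ln z-Ks$ is bounded at time $0$. It is always bounded above, since $a,b\le\|\theta\|^K$. So the integral in \eqref{eq:margin} is $O(1)$, and
\[
a\asymp b\asymp z\asymp\|\theta\|^K\qquad(t\le t_N).
\]
In particular $t_N<\infty$, because $\frac d{dt}\|\theta\|^2\ge cA_N^{-2}$ before $t_N$.

\emph{Step 2: The deficit at time $t_N$ tends to zero.} The range $A_N^{1/3}\le\|\theta\|^K\le A_N^{1/2}$ has length of order $\ln N$ in $s$. It therefore contains a time $t_N'$ at which \eqref{eq:flow} holds and $\|d\hat\theta/ds\|^2\le C/\ln N$. We have
\[
\hat\theta+\frac{d\hat\theta}{ds}=\frac{p\|\theta\|g_a+q\|\theta\|g_b}{K(p+q)} .
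\]
So every limit point of $\hat\theta(t_N')$ satisfies the hypothesis of Lemma~\ref{lem:kkt}, with $\mu/\nu=b^2/a^2=(\beta/\alpha)^K$. The lemma gives $\mu/\nu=\alpha/\beta$ and $D=0$. Hence $\alpha=\beta$ at the limit point.

Let $\Lambda=(a^{-2}+b^{-2})^{-1/2}\|\theta\|^{-K}$, and let $\Lambda_*$ be its value when $D=0$ and $\alpha=\beta$. We have shown that $\Lambda(t_N')\to\Lambda_*$. Put $\Delta=K(\alpha-\beta)/\|\theta\|^2$. By AM--GM and $0\le D\le1$,
\[
(\Lambda/\Lambda_*)^{4/K}\le\frac{4K^2\alpha\beta}{\|\theta\|^4}=(1-D)^2-\Delta^2\le1-D-\Delta^2 .
\]
Also, $\ln\Lambda$ differs from $\ln z-Ks$ by a constant plus $O(1/z+z/A_N)$. With $s_N=s(t_N)$, \eqref{eq:margin} now gives
\[
D+\Delta^2\le o(1)+Ce^{-K(s_N-s)}\qquad\text{uniformly on }[t_N',t_N].
\]
By \eqref{eq:power}, the quantity $\iota$ of Lemma~\ref{lem:growth} satisfies
\[
\iota\le C(|\Delta|+1/z+z/A_N)\le o(1)+Ce^{-K(s_N-s)/2}
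\]
on the same interval. Fix $S>0$, and apply Lemma~\ref{lem:growth} and Gr\"onwall's inequality on $[s_N-S,s_N]$. We get $\limsup_ND(t_N)\le Ce^{-KS}$, with $C$ independent of $S$. Thus $D(t_N)\to0$.

\emph{Step 3: The gains decouple.} Divide $\theta$ by $A_N^{1/K}$, restart the clock at $t_N$, and rescale time by a constant. Then \eqref{eq:flow} holds with $p=Z_N^+(a)$ and $q=Z_N^-(b)$. Initially $a,b\in[c,\varepsilon]$ and $D=o(1)$. Pass to a subsequence along which $(\alpha(0),\beta(0))$ converges. From the limiting values, solve
\[
\dot{\bar\alpha}=2Z^+(\bar\alpha^{K/2}),\qquad\dot{\bar\beta}=2Z^-(\bar\beta^{K/2}).
\]
The solutions increase to $\tau_+^{2/K}$ and $\tau_-^{2/K}$ without reaching them.

Fix $T$. Choose a compact rectangle in $(0,\tau_+^{2/K})\times(0,\tau_-^{2/K})$ whose interior contains $(\bar\alpha,\bar\beta)([0,T])$. Follow the run until time $T$, until $(\alpha,\beta)$ leaves the rectangle, or until $D=1/2$, whichever comes first. During this period $p,q,a,b,\|\theta\|$ are bounded above and below by positive constants. Lemma~\ref{lem:growth} gives $D=o(1)$ and
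\[
\alpha(t)-\alpha(0)-2\int_0^tp\ge-o(1),\qquad\beta(t)-\beta(0)-2\int_0^tq\ge-o(1).
\]
By \eqref{eq:norms}, the two left-hand sides add up to $-[D\|\theta\|^2/K]_0^t=o(1)$. So both are $o(1)$. Gr\"onwall's inequality now gives $(\alpha,\beta)-(\bar\alpha,\bar\beta)\to0$ uniformly. In particular, the period lasts until $T$ when $N$ is large.

\emph{Step 4: The run is trapped.} Let $\tau_N^\pm=r_N^\pm/A_N$ and
\[
V=-\int_{\tau_N^+}^aZ_N^+(r)\frac{dr}r-\int_{\tau_N^-}^bZ_N^-(r)\frac{dr}r .
\]
Then $\dot V=-\|\dot\theta\|^2$. The zeros $\tau_\pm$ are simple. So there is a fixed closed square centered at $(\tau_+,\tau_-)$ on which, for large $N$,
\[
V\asymp|a-\tau_N^+|^2+|b-\tau_N^-|^2\asymp p^2+q^2 .
\]
Take $T$ large and then $N$ large. By Step 3, $(a,b)$ lies in this square at time $T$, and $V(T)$ is smaller than the minimum of $V$ on its boundary. Hence $(a,b)$ never leaves the square.

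By \eqref{eq:norms}, $\|\dot\theta\|\ge c\sqrt V/\|\theta\|$ for $t\ge T$. Therefore $-\dot V\ge c\sqrt V\|\dot\theta\|/\|\theta\|$. If $V$ reaches zero, the run is constant from then on. In either case,
\[
\int_T^\infty\frac{\|\dot\theta\|}{\|\theta\|}\,dt\le C\sqrt{V(T)},
\]
with $C$ independent of $T$. So $\theta$ converges. Then $\dot V\le-cV$, and the limiting gains are $\tau_N^\pm$. This proves (i).

The same bound gives $D(\infty)\le D(T)+C\sqrt{V(T)}$. Letting $N\to\infty$ and then $T\to\infty$, we obtain $D(\infty)\to0$. Lemma~\ref{lem:ineq} now gives (iii). \hfill$\square$

\section{Proof of Theorem \ref{thm:pers}}\label{app:pers}

\subsection{The Stationary Process and Part (i)}
In the variable $\ln x$, the process $X$ is a moving average of white noise with kernel $e^{s/2}h(e^s)$. Expanding $\sech^2x=4\sum_{j\ge1}(-1)^{j-1}je^{-2jx}$ and continuing analytically gives
\[
\int_0^\infty x^{w-1}\sech^2x\,dx=2^{2-w}\Gamma(w)(1-2^{2-w})\zeta(w-1),\qquad\operatorname{Re}w>0 .
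\]
At $w=3/2+i\omega$, this is the Fourier transform of the kernel. Its squared modulus divided by $2\pi$ is \eqref{eq:spec}.

For $t\ge0$,
\[
\EE X(0)X(t)=e^{-3t/2}\int_0^\infty x^2\sech^2(x)\sech^2(e^{-t}x)\,dx .
\]
So the correlation lies between $e^{-3t/2}$ and $Ce^{-3t/2}$. Put $\Pi_T(l)=\PP(X>l\text{ on }[0,T])$. By Slepian's inequality \cite{AW}, $\Pi_T(0)$ is supermultiplicative, so $\lambda$ exists. Comparison with the Ornstein--Uhlenbeck process of correlation $e^{-3|t|/2}$ gives $\lambda\le3/2$.

To see that $\lambda>0$, sample $X$ at $n$ points with a large fixed spacing. The correlation matrix has its eigenvalues in $[1/2,3/2]$. Comparing densities shows that all $n$ values are positive with probability at most $3^{n/2}2^{-n}$.

Next we show that a small change of level has a small effect. Let $0<\epsilon<1/2$ and $T\ge1$. Add the drift $C\epsilon x^{-1/2}dx$ to $dB$ on $[e^{-T},2]$. For a suitable $C$, this raises $X$ by at least $\epsilon$ throughout $[0,T]$. The squared Cameron--Martin norm of the drift is $O(\epsilon^2T)$. H\"older's inequality, with exponent $1/\epsilon$ on the density, gives $\Pi_T(l-\epsilon)\le\Pi_T(l)^{1-\epsilon}e^{C\epsilon T}$. Taking $l=0$ and $l=\epsilon$, we get
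\begin{equation}\label{eq:level}
-T^{-1}\ln\Pi_T(\pm\epsilon)=\lambda+O(\epsilon)+o(1)\qquad(T\to\infty).
\end{equation}

The event $\{\tau>r\}$ says that $X(s)>-\frac{\pi^2}{12}e^{-3s/2}$ for all $s\le\ln r$. Its probability is therefore at most $\Pi_{\ln r-C_\epsilon}(-\epsilon)$. Choose $r_1>0$ with $\PP(\tau>r_1)>0$. By Slepian's inequality, $\PP(\tau>r)\ge\PP(\tau>r_1)\Pi_{\ln(r/r_1)}(0)$. Together with \eqref{eq:level}, this proves (i).

\subsection{Part (ii)}
We use the strategy of \cite{DPSZ}: a strong approximation on most scales, and cruder bounds at the ends.

Consider one half-line, and write $p$ for the corresponding $p_\pm$. Let $d_1<d_2<\cdots$ be the values $|x_n|$ on it, and let $\sigma_j$ be the corresponding signs of $m_n$. Then
\[
Np(r)=\sum_j\sigma_jh(rd_j)=-\int_0^\infty h'(x)S(x/r)\,dx,\qquad S(d)=\sum_{d_j\le d}\sigma_j .
\]
Given the inputs $(x_n)$, all signs on both half-lines are independent, and $\sigma_j$ has mean $\psi_o(d_j)/\psi_e(d_j)\in[0,Cd_j]$. Couple them with independent fair signs $\sigma_j^0\le\sigma_j$, so that $\sigma_j^0\ne\sigma_j$ has conditional probability at most $Cd_j$. The two sequences of fair signs are independent of each other and of the inputs.

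Call an event \emph{negligible} if its probability is $O(N^{-j})$ for every $j$. The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} gives a Brownian motion $B_0$ with
\[
\max_{n\le N}\Big|\sum_{j\le n}\sigma_j^0-B_0(n)\Big|\le\ln^2N
\]
outside a negligible event. The Brownian motions for the two half-lines can be taken independent of each other and of the inputs. Bernstein's inequality on a grid of mesh $1/N$ gives, outside a negligible event and for all $d\le1$,
\begin{align*}
\#\{j:d_j\le d,\ \sigma_j\ne\sigma_j^0\}&\le C(Nd^2+\ln^2N),\\
\big|\#\{j:d_j\le d\}-N\psi(0)d\big|&\le C\big(Nd^2+\sqrt{Nd}\,\ln N+\ln^2N\big).
\end{align*}
Outside a negligible event we also have $|B_0(t)-B_0(t')|\le C(1+|t-t'|^{1/2})\ln N$ for $t,t'\le CN$, and $|B_0(t)|\le t$ for $t\ge\psi(0)N$. Combining these bounds, and using $|S|\le N$ for $d>1$, we obtain
\[
|S(d)-B_0(N\psi(0)d)|\le C\big(1+Nd^2+(Nd)^{1/4}\big)\ln^2N\qquad(d>0).
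\]
Let $X$ be built from $B(d)=B_0(N\psi(0)d)/\sqrt{N\psi(0)}$. For $1\le r\le N$, it follows that
\begin{equation}\label{eq:couple}
\Big|\sqrt{Nr/\psi(0)}\,p(r)-X(\ln r)\Big|\le C\Big((r/N)^{1/4}+(N/r^3)^{1/2}\Big)\ln^2N .
\end{equation}
Fix a small $\eta>0$. The right-hand side tends to zero uniformly on $I=[N^{1/3+\eta},N^{1-\eta}]$. In the variable $\ln r$, this interval has length $T=(2/3-2\eta)\ln N$.

\emph{Upper bounds.} By \eqref{eq:couple}, $\PP(\mathcal E_\pm)\le\Pi_T(-\epsilon)$ and $\PP(\mathcal E_+\cap\mathcal E_-)\le\Pi_T(-\epsilon)^2$, up to negligible terms. Apply \eqref{eq:level} and let $\epsilon,\eta\to0$.

\emph{Lower bounds.} For $N$ uniform order statistics $U_{(j)}$, both $\max_jNU_{(j)}/j$ and $\max_jj/(NU_{(j)})$ are tight \cite[Ch.~10]{SW}. Combine this with Lemma~\ref{lem:clt}(i), \eqref{eq:mean}, and Markov's inequality. For a large constant $C_0$ and all large $N$, the inputs have the following properties on both half-lines with probability at least $1/2$:
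\begin{itemize}
\item $d_j\ge j/(C_0N)$ for all $j$, and $d_j\le C_0j/N$ for $j\le N/C_0$;
\item $p>0$ on $[r_0,N^{1/3-\eta}]$ with conditional probability at least $1/2$;
\item \eqref{eq:couple} fails with conditional probability at most $N^{-10}$.
\end{itemize}
Condition on such inputs. Then $p>0$ on $I$ with probability at least $\Pi_T(\epsilon)-N^{-10}$. It remains to treat the gaps on either side of $I$ and the range $r\ge N$.

Let $2C_0\le r\le N$. The indices $j\in[N/r,2N/r]$ give $\sum_jh(rd_j)^2\ge cN/r$. By the Paley--Zygmund inequality and symmetry, $\sum_j\sigma_j^0h(rd_j)\ge c\sqrt{N/r}$ with probability at least $1/16$. For $r'\in[r,2r]$ we have $\sum_jh_1(r'd_j)^2\le CN/r$. So the oscillation of this sum of fair signs on $[r,e^\delta r]$ has mean at most $C\delta\sqrt{N/r}$. Since $\sigma_j\ge\sigma_j^0$, for a small fixed $\delta$ we get $p>0$ on $[r,e^\delta r]$ with probability at least $1/32$. The gaps $[N^{1/3-\eta},N^{1/3+\eta}]$ and $[N^{1-\eta},N]$ are covered by $O(\eta\ln N)$ such intervals.

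For $r=wN$ with $w\ge1$,
\[
h(rd_1)\ge C_0^{-1}e^{-2C_0w},\qquad\sum_{j>j_0}h(rd_j)\le Ce^{-wj_0/C_0}.
\]
So, for a large fixed $j_0$, the event $\sigma_1=\dots=\sigma_{j_0}=1$ implies $p>0$ on $[N,\infty)$. Its probability is at least $2^{-j_0}$.

Positivity of $p$ on any set is an increasing event in the independent signs. By Harris's inequality, the conditional probability of $\mathcal E_\pm$ is at least the product of the bounds above, which is at least
\[
cN^{-C\eta}\big(\Pi_T(\epsilon)-N^{-10}\big).
\]
The two half-lines are conditionally independent, so the square of this bound applies to $\mathcal E_+\cap\mathcal E_-$. Apply \eqref{eq:level}, recall that $\lambda\le3/2$, and let $\epsilon,\eta\to0$. This proves (ii).

\subsection{Part (iii)}
Let $r_2\ge r_0$ bound the gains on $\Theta$. By the DKW inequality and \eqref{eq:mean}, outside an event of probability $Ce^{-cN}$ we have $p_\pm>0$ on $[r_0,r_2]$ and the conclusion of Lemma~\ref{lem:floor} holds. By symmetry it suffices to treat $\mathcal E_+$.

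On $\mathcal E_+$, a bounded run would satisfy $\inf_tp_+(a)>0$. By \eqref{eq:norms}, $\|u_1\|$ would then tend to infinity. So every run is unbounded.

Now let $K=2$. Then $\ip{g_a}{g_b}=0$ by \eqref{eq:flow}, since $\ip{u_1}{v_1}=0$. Hence
\[
\dot a=a\|g_a\|^2p_+(a),\qquad a\|g_a\|^2=\frac{\|\delta_1^+\|^2+\|u_1\|^2}{a}\ge2,
\]
and this coefficient is bounded on bounded time intervals. If $\mathcal E_+$ fails, Gr\"onwall's inequality shows that $a$ stays below the first zero of $p_+$ in $[r_0,\infty)$. Then $\|u_1\|^2-a$ does not increase by \eqref{eq:norms}, so $\|u_1\|$ is bounded.

On $\mathcal E_+$, we have $\dot a\ge2p_+(a)>0$, so $a\to\infty$. By \eqref{eq:flow}, each difference $(W_2)_i^2-(W_1)_i^2$ is constant; this is the conservation law of \cite{DHL}. Therefore $a\le\|u_1\|(\|u_1\|^2+C)^{1/2}$, and $\|u_1\|\to\infty$. \hfill$\square$

\end{document}
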